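# Diffusion Earth Mover's Distance on Sparse Samples: Sharp Bandwidths and Optimal Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

The Diffusion Earth Mover's Distance (EMD) of Tong et al. (2021) compares datasets by diffusing them on a common data graph. Their main result is an asymptotic equivalence with the EMD for the ground cost $d_{\mathcal M}^{2\alpha}$, $\alpha<1/2$, on a closed manifold. We prove a finite-sample equivalence that holds for all distributions on the graph at once. For $n$ points in dimension $d\ge2$ and bandwidth $\epsilon$, the mean degree $N=n\epsilon^{d/2}$ need only exceed a constant, and the error between datasets is then as small as $n^{-2\alpha/d}$. The equivalence fails when $N\to0$. Below the connectivity scale, its worst-case constant is $\exp\Theta((\log n/N)^{2/d})$. At polylogarithmic degree we also reach the geodesic cost $\alpha=1/2$, with logarithmic distortion that no embedding into $L^1$ can improve in order.

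## 1 Introduction

Large collections of datasets, such as single-cell samples from many patients, can be organized by the transport distances between them. Diffusion EMD makes this practical by assigning each dataset a vector of multiscale density estimates and comparing the vectors in $L^1$.

The justification is Corollary 3.1 of Tong et al. (2021). It asserts equivalence with a snowflaked geodesic EMD as the sample sizes and the number of scales tend to infinity. It gives no rate and no relation between bandwidth and sample size. It concerns fixed sampling laws, and it excludes the geodesic cost itself. These restrictions matter, because the method is fast when each point has few neighbors and is used with $\alpha$ near $1/2$.

This paper contributes:

1. A non-asymptotic equivalence, uniform over all distributions on the data and valid at bounded mean degree (Theorem 1).
2. The endpoint $\alpha=1/2$, with the optimal growth of the distortion as $\alpha\uparrow1/2$ (Corollary 1.1 and Theorem 2(iii)).
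3. The exact order of the expected Diffusion EMD between two datasets at bounded degree (Corollary 1.2).
4. Matching obstructions for the bandwidth (Theorem 2(i) and (ii)).

## 2 Preliminaries

**Notation.** Let $\mathcal M\subset\mathbb R^p$ be a smooth, closed, connected, embedded manifold of dimension $d\ge2$, with geodesic distance $d_{\mathcal M}$. Unless stated otherwise, constants $c,C>0$ depend only on $\mathcal M$ and the density bounds of Section 4.1. They may change between occurrences. We write $A\simeq B$ for $cA\le B\le CA$.

**Optimal transport.** For $0<\alpha\le1/2$, let $W_{d_{\mathcal M}^{2\alpha}}$ be the EMD with ground distance $d_{\mathcal M}^{2\alpha}$. For a signed measure $\xi$, put

$$\|\xi\|_\alpha^*=\sup\Big\{\int f\,d\xi:\ |f|\le1,\ |f(x)-f(y)|\le d_{\mathcal M}(x,y)^{2\alpha}\Big\}.$$

Kantorovich–Rubinstein duality gives $\|\mu-\nu\|_\alpha^*\simeq W_{d_{\mathcal M}^{2\alpha}}(\mu,\nu)$, uniformly in $\alpha$.

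**Diffusion on data.** On a finite set $V\subset\mathcal M$, the Markov matrix $\mathbf P$ of Coifman and Lafon (2006) is defined by

$$\mathbf K_{xy}=e^{-|x-y|^2/\epsilon},\quad \mathbf Q_x=\sum_y\mathbf K_{xy},\quad \mathbf M_{xy}=\frac{\mathbf K_{xy}}{\mathbf Q_x\mathbf Q_y},\quad \mathbf D_x=\sum_y\mathbf M_{xy},\quad \mathbf P_{xy}=\frac{\mathbf M_{xy}}{\mathbf D_x}.$$

## 3 From Multiscale Norms on Manifolds to Norms on Graphs

Leeb and Coifman (2016) showed that a multiscale $L^1$ norm built from the exact heat semigroup is equivalent to $W_{d_{\mathcal M}^{2\alpha}}$ for $\alpha<1/2$. Transferring this to a graph requires control of $\mathbf P^t$ at every scale and for every witness function.

Existing estimates on sampled manifolds use dense graphs. The semigroup bound of Cheng and Wu (2026), for a fixed test function at unit time, is small when $n\epsilon^{d/2}\gg\epsilon^{-1}\log n$. The Lipschitz estimates of Calder, García Trillos and Lewicka (2022) require $n\epsilon^{d/2}\gtrsim\epsilon^{-2}\log n$.

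At bounded degree, the sample contains holes and nearly isolated clusters that trap the walk. We charge each such defect only to the mass placed near it. Appendix B discusses further related work.

## 4 Diffusion Earth Mover's Distance at Finite Sample Size

### 4.1 Data Graphs and Sampling

Let $X_1,\dots,X_m$ be independent datasets, where $X_i$ consists of $n_i$ i.i.d. points with law $\mu_i$. Put $V=\bigcup_iX_i$ and $n=\sum_in_i$. We assume that the pooled law $\sum_i(n_i/n)\mu_i$ has a density $\rho$ with $0<\rho_-\le\rho\le\rho_+$.

Following Tong et al., take $\epsilon=2^{-K}$ with $K\ge1$. Define

$$N=n\epsilon^{d/2},\qquad \eta=N^{-1/2}+\sup_{d_{\mathcal M}(x,y)\le\sqrt\epsilon}|\rho(x)-\rho(y)|,\qquad \Lambda=\min\Big\{K,\frac1{\alpha(1-2\alpha)}\Big\},$$

with $\Lambda=K$ at $\alpha=1/2$. Our hypothesis will be $\eta\Lambda\le c$. For continuous $\rho$ and fixed $\alpha<1/2$, it holds once $K$ and $N$ exceed constants.

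### 4.2 Formulation

For $k<K$, put $\Psi_k=\mathbf P^{2^k}-\mathbf P^{2^{k+1}}$ and $\gamma_k=2^{-(K-k-1)\alpha}$. Put $\Psi_K=\mathbf P^{2^K}$ and $\gamma_K=1$. Treating measures as row vectors, the Diffusion EMD is

$$W_{\alpha,K}(\mu,\nu)=\|\mu-\nu\|_{\alpha,K},\qquad \|\xi\|_{\alpha,K}=\sum_{k=0}^K\gamma_k\|\xi\Psi_k\|_1 .$$

A dataset is identified with its empirical measure. We have $\gamma_k\simeq(2^k\epsilon)^\alpha$ and $\sum_k\gamma_k\le C\Lambda$. Telescoping gives

$$(2^k\epsilon)^\alpha\|\xi\mathbf P^{2^k}\|_1\le\|\xi\|_{\alpha,K}\qquad(0\le k\le K).\tag{1}$$

This convention conserves mass. The formula printed by Tong et al. applies $\mathbf P$ to column vectors. We write $W^{\rm col}_{\alpha,K}$ for that version, with $\Psi_k\xi$ in place of $\xi\Psi_k$, and treat it in Corollary 1.2(c) and Theorem 2(i).

### 4.3 Relation to EMD on the Manifold

**Theorem 1.** *Suppose $\eta\le c$. There is a function $R:\mathcal M\to[1,\infty)$, depending on the sample, with the following properties.*

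*(a) For every $\alpha\in(0,1/2]$ with $\eta\Lambda\le c$ and all distributions $\mu,\nu$ on $V$,*

$$c\,W_{d_{\mathcal M}^{2\alpha}}(\mu,\nu)-\mathrm{Err}\ \le\ W_{\alpha,K}(\mu,\nu)\ \le\ C\Lambda\big(W_{d_{\mathcal M}^{2\alpha}}(\mu,\nu)+\mathrm{Err}\big),$$

*where $\mathrm{Err}=\epsilon^\alpha\sum_{x\in V}R(x)|\mu(x)-\nu(x)|$.*

*(b) If $x$ is a fixed point of $\mathcal M$, or the sample point with a given index, then*

$$\mathbb P(R(x)>T)\le\exp\big(-cN(\log T)^{d/2}\big)\qquad(T\ge C).$$

*(c) With probability at least $1-1/n$, we have $\log\max R\le C+C(\log n/N)^{2/d}$.*

Part (a) holds for every realization of the sample, so $\mu$ and $\nu$ may depend on the data.

To account for the resolution $\sqrt\epsilon$ of the graph, define

$$W^\epsilon_\alpha(\mu,\nu)=W_{d_{\mathcal M}^{2\alpha}}(\mu,\nu)+\epsilon^\alpha\|\mu-\nu\|_1 .$$

This is the EMD for the ground distance $d_{\mathcal M}(x,y)^{2\alpha}+2\epsilon^\alpha\mathbf 1_{x\ne y}$. Parts (a) and (c) immediately give the following.

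**Corollary 1.1.** *If $N\ge\log n$ and $\eta\Lambda\le c$, then with probability at least $1-1/n$, all distributions $\mu,\nu$ on $V$ satisfy*

$$c\,W^\epsilon_\alpha(\mu,\nu)\le W_{\alpha,K}(\mu,\nu)+\epsilon^\alpha\|\mu-\nu\|_1\le C\Lambda\,W^\epsilon_\alpha(\mu,\nu).$$

For Hölder continuous $\rho$, large $K$ and $N\ge C\log^2n$, this includes the geodesic cost $\alpha=1/2$, with distortion $O(K)=O(\log n)$.

The next statement strengthens Corollary 3.1 of Tong et al.

**Corollary 1.2.** *Fix $\alpha<1/2$ and $i\ne j$, and let constants depend on $\alpha$. Suppose $\eta\le c$.*

*(a) There is a random variable $E\ge0$ with $\mathbb EE\le C(\epsilon^\alpha+n_i^{-2\alpha/d}+n_j^{-2\alpha/d})$ and*

$$c\,W_{d_{\mathcal M}^{2\alpha}}(\mu_i,\mu_j)-E\le W_{\alpha,K}(X_i,X_j)\le C\,W_{d_{\mathcal M}^{2\alpha}}(\mu_i,\mu_j)+E .$$

*(b) If $N\le B$ and every dataset has at least $n/B$ points, then for large $n$, with constants also depending on $B$,*

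$$\mathbb E\,W_{\alpha,K}(X_i,X_j)\simeq W_{d_{\mathcal M}^{2\alpha}}(\mu_i,\mu_j)+n^{-2\alpha/d}.$$

*(c) If $\rho$ is Lipschitz and $n_i,n_j\ge n/B$, then (a) holds for $W^{\rm col}_{\alpha,K}$ with $\mathbb EE\le C(\epsilon^\alpha+N^{-1/2})$. The constants also depend on $B$ and $\operatorname{Lip}\rho$.*

Thus, in either convention, the asymptotic equivalence holds when $\epsilon\to0$ and $N\to\infty$ arbitrarily slowly.

The proof, in Appendix A, follows the difference between two walks through dyadic times. We track its transport norm and a weighted $L^2$ norm. Comparison with the heat flow shows that the transport norm barely grows when time doubles. A smoothing inequality then controls the $L^2$ norm by the transport norm. Both steps work above a random local radius, which determines $R$.

## 5 Sharpness Results

**Theorem 2.** *Fix $m$ and the laws $\mu_1,\dots,\mu_m$, and let $n\to\infty$.*

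*(i) If $N\to0$ and $n_i,n_j\ge n/B$, then $W_{\alpha,K}(X_i,X_j)\ge\|\mu_i-\mu_j\|_1-o(1)$ in probability. The same holds for $W_{\alpha,K}^{\rm col}$.*

*(ii) Fix $\alpha<1/2$ and let constants depend on $\alpha$. Let $\Gamma$ be the supremum of $W_{\alpha,K}(\mu,\nu)/W_\alpha^\epsilon(\mu,\nu)$ over distinct distributions on $V$. If $\eta\le c$ and $N\le c\log n$, then with probability tending to one,*

$$\log\Gamma\simeq(\log n/N)^{2/d}.$$

*(iii) If $1/4\le\alpha\le1/2$ and $N\ge C\log n$, then with probability tending to one, every embedding into $L^1$ of the distributions on $V$, with metric $W^\epsilon_\alpha$, has distortion at least $c\Lambda$.*

To interpret (i), take two datasets of equal size with densities proportional to $1\pm\varphi$, where $\varphi=\pm1$ has mean zero on each piece of a fine partition. The pooled law is uniform and $\|\mu_1-\mu_2\|_1=2$, while the EMD is arbitrarily small. So the condition $\min(K,n_i,n_j)\to\infty$ of Tong et al. does not by itself give constants independent of the laws.

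Part (ii) shows that the order $N\gtrsim\log n$ in Corollary 1.1 is necessary. Part (iii), which we deduce from a theorem of Gartland and Ostrovskii (2026), shows that its factor $\Lambda$ is optimal for $\alpha\ge1/4$.

## 6 Conclusion

A large constant degree suffices for Diffusion EMD to compare datasets, and logarithmic degree is the threshold for comparing all distributions. Near $\alpha=1/2$, its distortion has the best order possible in $L^1$.

We have not treated curves, small fixed $N$, or the errors caused by truncating the kernel and approximating its powers. We do not claim that the requirement $N\gtrsim\Lambda^2$ is optimal as $\alpha\uparrow1/2$.

# Supplemental Material

## A General framework and proofs

### A.1 General framework

Put $h=\sqrt\epsilon$ and dilate $\mathcal M$ by $1/h$. From now on $|x-y|$, volume, derivatives and the geodesic distance $\mathsf d=d_{\mathcal M}/h$ refer to the dilated manifold. The function $\rho$ keeps its values. The geometry is bounded uniformly in $h$, and $|x-y|\le\mathsf d(x,y)\le C|x-y|$. Through Section A.4 we assume $\eta\le c$, so $N$ is large.

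**Continuum estimates.** Let $H_s=e^{s\Delta/4}$, with $\Delta\le0$. For $0<s\le2h^{-2}$ and $0\le i\le4$, we use the standard bounds

$$|\nabla_x^iH_s(x,y)|\le Cs^{-(d+i)/2}e^{-c\,\mathsf d(x,y)^2/s},\qquad \operatorname{Lip}(H_sf)\le e^{Ch^2s}\operatorname{Lip}f.\tag{2}$$

See Li and Yau (1986) and Hsu (1999) for the first, and von Renesse and Sturm (2005) for the second. For $1$-Lipschitz $f$, the first implies $|H_sf-f|\le C\sqrt s$ and $|\nabla^iH_sf|\le Cs^{(1-i)/2}$ for $1\le i\le4$.

Let $g(x,y)=c_de^{-|x-y|^2}$, where $c_d$ normalizes the Gaussian on $\mathbb R^d$. In normal coordinates $y=\exp_xz$, we have $|x-y|^2=|z|^2+O(h^2|z|^4)$ and $dy=(1+O(h^2|z|^2))dz$. Hence $\int g(x,y)\,dy=1+O(h^2)$. If $1\le\lambda\le1/h$ and $|\nabla^iu|\le C\lambda^{1-i}$ for $i=1,2,3$, Taylor expansion also gives

$$\int g(x,y)(u(y)-u(x))\,dy=\tfrac14\Delta u(x)+O(\lambda^{-2}).\tag{3}$$

**The walk.** Define

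$$\hat\rho=\frac1N\sum_{x\in V}\delta_x,\quad q(x)=\int g(x,y)\hat\rho(dy),\quad \sigma=\hat\rho/q,\quad D(x)=\int g(x,y)\sigma(dy),\quad \pi=D\sigma .$$

Then $\mathbb E\hat\rho=\rho\,\mathrm{vol}$ and $\mathbf P_{xy}=g(x,y)\sigma(y)/D(x)$. Unmarked norms and inner products are those of $L^2(\pi)$. The operator $\mathbf P$ is self-adjoint, and $0\le\mathbf P\le I$ because the Gaussian kernel is positive definite. Its energy is

$$\mathcal E(v)=\langle v,(I-\mathbf P)v\rangle=\tfrac12\iint g(x,y)(v(x)-v(y))^2\,d\sigma\,d\sigma.$$

**Cells.** Partition the manifold into the Voronoi cells $S$ of a maximal $1$-separated set of centers $x_S$. Distances involving cells are measured from their centers, and $S\sim S'$ means $\mathsf d(S,S')\le3$. Each cell has volume $\simeq1$ and lies within distance $1$ of its center.

On $S$ we have $q\ge c\hat\rho(S)$. Consequently, for every sample,

$$\sigma(S)\le C,\qquad c\,\sigma(S)\le D\le C\ \text{ on }S,\qquad \Big(\int_S|v|\,d\sigma\Big)^2\le C\int_Sv^2\,d\pi.\tag{4}$$

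The last bound follows from the second by Cauchy–Schwarz.

For a base point $x_0$ and $r\ge1$, put $\omega_r=e^{\mathsf d(x_0,\cdot)/r}$ and $\|v\|_{(r)}=r^{d/2}\|\omega_rv\|$. By (4) and Cauchy–Schwarz,

$$\int|v|\,\big(1+\mathsf d(x_0,\cdot)/r\big)\,d\pi\le C\|v\|_{(r)}.\tag{5}$$

**Lemma 1.** *For every sample, every $v$ and every $r\ge1$,*

$$\max_{0\le j\le r^2}\|\omega_r\mathbf P^jv\|^2+\sum_{0\le j\le r^2}\mathcal E(\omega_r\mathbf P^jv)\le C\|\omega_rv\|^2 .$$

*Proof.* Write $\omega_r\mathbf P\omega_r^{-1}=\mathbf P+B$. With respect to $\sigma\otimes\sigma$, the bilinear form of $B$ has kernel $g(x,y)(\omega_r(x)/\omega_r(y)-1)$. This is $O(r^{-1}e^{-\mathsf d(x,y)})$, and its symmetric part is $O(r^{-2}e^{-\mathsf d(x,y)})$. Schur's test over cells and (4) give $\|Bw\|\le Cr^{-1}\|w\|$ and $|\langle Bw,w\rangle|\le Cr^{-2}\|w\|^2$.

Since $0\le\mathbf P\le I$, we have $\|\mathbf Pw\|^2\le\|w\|^2-\mathcal E(w)$ and $\|(I-\mathbf P)w\|^2\le\mathcal E(w)$. Therefore

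$$\begin{aligned}\|(\mathbf P+B)w\|^2&=\|\mathbf Pw\|^2+2\langle Bw,w\rangle-2\langle Bw,(I-\mathbf P)w\rangle+\|Bw\|^2\\&\le(1+Cr^{-2})\|w\|^2-\tfrac12\mathcal E(w).\end{aligned}$$

Iterate and sum. ∎

**Local fluctuations.** Let $\mathcal H$ be the Sobolev space $H^{-p}(\mathbb R^p)$, in which all Dirac masses have the same finite norm. Put

$$z_S=\|\mathbf 1_S(\hat\rho-\rho\,\mathrm{vol})\|_{\mathcal H},\qquad \zeta_S=\min\Big\{1,\ \eta+h+\sum_{S'}e^{-\mathsf d(S,S')}z_{S'}\Big\}.$$

Then $\zeta_S\le e^{\mathsf d(S,S')}\zeta_{S'}$. Write $\|\varphi\|_S$ for the $C^p$ norm on the ambient ball of radius $2$ about $x_S$.

**Holes.** Put $\bar q_S=\int e^{-\mathsf d(x_S,y)}\hat\rho(dy)$, so that $\sigma(S)\ge c\hat\rho(S)/\bar q_S$. Fix constants with $\mathbb E\hat\rho(S)\ge c_1$ and $\mathbb E\bar q_S\le C_1$ for all $S$. Call $S$ *good* if $\sigma(S)\ge c_0$, and *bad* otherwise. Choose $c_0$ so small that:

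- every bad cell satisfies $\hat\rho(S)\le c_1/2$ or $\bar q_S\ge2C_1$;
- a cell maximizing $\hat\rho(S)$, which has $\bar q_S\le C\hat\rho(S)$, is good.

Let $S^*$ be a nearest good cell to $S$. Put $\ell_S=\mathsf d(S,S^*)$ and $\kappa_S=e^{6\ell_S^2}$. For a function $w$ on $V$, let $w_S$ be its $\sigma$-average over $S^*$. For $\lambda\ge1$, define the local oscillation $o_S\ge0$ by

$$o_S^2=\int_S|w-w_S|^2d\sigma+\sum_{S'\sim S}|w_S-w_{S'}|^2+\lambda^{-2}w_S^2 .$$

**Lemma 2.** *For every sample and every smooth $\varphi$,*

$$\Big|\int_S\varphi\,d(\sigma-\mathrm{vol})\Big|\le C\zeta_S\|\varphi\|_S,\qquad \sup_S|D-1|+|\pi(S)-\mathrm{vol}(S)|\le C\zeta_S.\tag{6}$$

*Moreover,*

$$\sum_S\kappa_S^{-1}o_S^2\le C\big(\mathcal E(w)+\lambda^{-2}\|w\|^2\big).\tag{7}$$

*Proof.* Using a cutoff, $|\int_S\varphi\,d(\hat\rho-\rho\,\mathrm{vol})|\le Cz_S\|\varphi\|_S$. Also $|\rho(x)-\rho(y)|\le\eta(1+\mathsf d(x,y))$.

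Suppose $\zeta_S\le c$. Applying these bounds to $g(x,\cdot)$ on each cell gives $|q-\rho(x_S)|\le C\zeta_S$ on $S$. Hence $1/q=1/\rho(x_S)+O(\zeta_S)$ there. Since $\hat\rho(S)\le C$, the first bound in (6) follows. If $\zeta_S>c$, that bound follows from (4). Applying it to $g(x,\cdot)$ and to $1$ gives the rest of (6).

If $S'\sim S$, then points of $S\cup (S')^*$ are within $2\ell_S+8$ of points of $S^*$. On these pairs $g\ge ce^{-5\ell_S^2}$. Jensen's inequality and (4) give

$$o_S^2\le Ce^{5\ell_S^2}\int_{S^*}\!\int_V g(x,y)(w(x)-w(y))^2d\sigma\,d\sigma+C\lambda^{-2}\int_{S^*}w^2d\pi .$$

Divide by $\kappa_S$ and sum. For each good cell $S_0$, we have $\sum_{S:S^*=S_0}e^{-\ell_S^2}\le C$, which proves (7). ∎

### A.2 The random radius

Let $L_S$ be the least number in $\{2,4,8,\dots\}$ such that every dyadic $L\ge L_S$ satisfies

$$\sum_{\mathsf d(S,S')\le L}\big(z_{S'}^2+\kappa_{S'}^d-1\big)\le C_2J_L,\qquad J_L=(N^{-1}+L^{-1})L^d,\tag{8}$$

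where $C_2$ is a large constant. Write $L(x)=L_S$ for $x\in S$, and put $\eta_r=\eta+r^{-1/2}$. For $L(x_0)\le r\le1/h$,

$$\sum_Se^{-\mathsf d(x_0,S)/r}\kappa_S^d\le Cr^d,\qquad \sum_Se^{-\mathsf d(x_0,S)/r}\kappa_S\zeta_S^2\le C\eta_r^2r^d.\tag{9}$$

To see this, sum (8) over dyadic annuli. Use $\kappa_S\zeta_S^2\le\zeta_S^2+\kappa_S^d-1$ and $\zeta_S^2\le C(\eta+h)^2+C\sum_{S'}e^{-\mathsf d(S,S')}z_{S'}^2$.

**Lemma 3.** *For $T\ge2$, we have $\mathbb P(L_S>T)\le\exp(-cN(\log T)^{d/2})$. This also holds conditionally on the position of any one sample point.*

*Proof.* We bound the probability that (8) fails at a given $L$. Since $d\ge2$, we have $J_L\ge L$.

*Fluctuations.* We use the following consequence of Talagrand's inequality (Klein and Rio, 2005). Let $Y_j$ be independent centered Hilbert-space vectors with $\|Y_j\|\le b$. Put $Z=\|\sum Y_j\|$ and $\varsigma^2=\sup_{\|e\|\le1}\sum\mathbb E\langle e,Y_j\rangle^2$. Then

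$$\mathbb P\big(Z>2\mathbb EZ+C\varsigma\sqrt u+Cbu\big)\le e^{-u}.$$

Apply this in a direct sum of copies of $\mathcal H$, one for each cell in (8), so that $Z^2=\sum z_{S'}^2$. Each sample point occupies one cell, and each cell has expected count at most $CN$. Thus $b\le C/N$, $\varsigma^2\le C/N$ and $\mathbb EZ^2\le CL^d/N$. Taking $u=N\sqrt L$ gives $Z^2\le CJ_L$ outside probability $e^{-N\sqrt L}$.

*Holes.* For any fixed family $\mathcal F$ of cells,

$$\mathbb P(\text{all cells of }\mathcal F\text{ are bad})\le e^{-cN|\mathcal F|}.\tag{10}$$

Indeed, on a subfamily $\mathcal F'$ of at least half the cells, either $\sum\hat\rho(S')\le c_1|\mathcal F'|/2$ or $\sum\bar q_{S'}\ge2C_1|\mathcal F'|$. Both are sums over sample points of independent variables in $[0,C/N]$. Chernoff's bound and a union bound over $\mathcal F'$ prove (10).

Suppose $\sum(\kappa_{S'}^d-1)>J_L$. For some integer $\ell\ge1$, more than $J_Le^{-(6d+1)\ell^2}$ cells in the sum have $\ell-1<\ell_{S'}\le\ell$. For a suitable constant $A$, we can select $j=\lceil J_Le^{-A\ell^2}\rceil$ of them at mutual distances greater than $2\ell$. All cells within $\ell-1$ of a selected cell are bad, which gives at least $cj\ell^d$ bad cells.

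There are at most $(CL^d/j)^j\le(CNe^{A\ell^2})^j$ selections. By (10), the probability for this $\ell$ is at most

$$\big(CNe^{A\ell^2-cN\ell^d}\big)^j\le e^{-c'Nj\ell^d},$$

because $d\ge2$ and $N$ is large. If $A\ell^2<\frac12\log L$, then $j\ge\sqrt L$. So in all cases $j\ell^d\ge c(\ell+(\log L)^{d/2})$.

Summing over $\ell$ shows that (8) fails with probability at most $C\exp(-cN(\log L)^{d/2})$. Summing over dyadic $L\ge\max(2,T/2)$ proves the tail bound.

Moving one sample point to a prescribed position changes $Z$, and the sums used for (10), by $O(1/N)$. The same argument therefore proves the conditional statement. ∎

### A.3 Regularity of the walk

**Lemma 4.** *Let $t$ be an integer with $L(x_0)\le r=\sqrt t\le1/h$. For every $v$ and every $1$-Lipschitz $f$,*

$$|\langle\mathbf P^tv,f\rangle-\langle v,H_{t+1}f\rangle|\le C\eta_r\,r\,\|v\|_{(r)}.$$

*Proof.* Let $1\le\lambda\le r$ and let $u$ be as in (3). We first show that, with $w=\omega_rv$,

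$$|\langle v,\mathbf Pu-u-\tfrac14\Delta u\rangle|\le Cr^{d/2}(\eta_r+\lambda^{-1})\big(\mathcal E(w)^{1/2}+\lambda^{-1}\|w\|\big).\tag{11}$$

Put $G(x,y)=g(x,y)(u(y)-u(x))$ and

$$b(x)=\int G(x,y)\sigma(dy)-\tfrac14D(x)\Delta u(x),\qquad F_{SS'}=\int_{S\times S'}G\,d(\sigma\otimes\sigma-\mathrm{vol}\otimes\mathrm{vol}).$$

The inner product in (11) equals $\int vb\,d\sigma$, and $F_{SS'}=-F_{S'S}$.

For $x\in S$, viewing the gradient as an ambient vector,

$$u(y)-u(x)=\nabla u(x_S)\cdot(y-x)+O\big(\lambda^{-1}(1+\mathsf d(x,y))^2\big).$$

The product of $g$ and the linear term is smooth, and its derivatives have Gaussian decay. Apply (6) to this product in each variable, and bound the remainder using (4). Together with (3), this gives

$$\sup_S|b|\le C(\zeta_S+\lambda^{-1}),\qquad |F_{SS'}|\le Ce^{-4\mathsf d(S,S')}(\zeta_S+\lambda^{-1}).$$

Equations (3) and (6) also give

$$e_S:=\int_Sb\,d\sigma-\sum_{S'}F_{SS'}=\tfrac14\int_S\Delta u\,d(\mathrm{vol}-\pi)+O(\lambda^{-2})=O\big(\lambda^{-1}(\zeta_S+\lambda^{-1})\big).$$

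Put $\phi_S=1/\omega_r(x_S)$ and $\beta_S=\phi_Sw_S$. By antisymmetry,

$$\int vb\,d\sigma=\sum_S\int_S(v-\beta_S)b\,d\sigma+\tfrac12\sum_{S,S'}(\beta_S-\beta_{S'})F_{SS'}+\sum_S\beta_Se_S .\tag{12}$$

Since $\lambda\le r$ and $\log\omega_r$ is $1/r$-Lipschitz,

$$\int_S|v-\beta_S|\,d\sigma+\sum_{S'\sim S}|\beta_S-\beta_{S'}|+\lambda^{-1}|\beta_S|\le C\phi_So_S .$$

The first and third sums in (12) are thus at most $C\sum_S\phi_So_S(\zeta_S+\lambda^{-1})$ in absolute value.

For the second sum, join $S$ to $S'$ by adjacent cells along a geodesic. This bounds $|\beta_S-\beta_{S'}|$ by $C\sum\phi_{S''}o_{S''}$, summed over $\mathsf d(S,S'')\le\mathsf d(S,S')+1$. For these triples,

$$|F_{SS'}|\le Ce^{-\mathsf d(S,S')-\mathsf d(S,S'')}(\zeta_{S''}+\lambda^{-1}).$$

Summing over $S$ and $S'$ gives the same bound as for the other two sums. Cauchy–Schwarz with weights $\kappa_S^{\pm1}$, followed by (7) and (9), proves (11).

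Now put $u_j=H_jf$. Telescoping gives

$$\langle\mathbf P^tv,u_1\rangle-\langle v,u_{t+1}\rangle=\sum_{j=1}^t\langle\mathbf P^{t-j}v,\mathbf Pu_j-u_{j+1}\rangle .$$

We have $|u_1-f|\le C$ and $u_{j+1}=u_j+\frac14\Delta u_j+O(j^{-3/2})$. Since $\mathbf P$ contracts $L^1(\pi)$, these errors contribute at most $C\|v\|_{(r)}$ by (5).

Apply (11) to the $j$th term with $\lambda=\sqrt j$. By Cauchy–Schwarz and Lemma 1, the total is at most $C(\eta_rr+\log 2t)\|v\|_{(r)}$. Finally, $\log2t\le C\sqrt r\le C\eta_rr$. ∎

**Lemma 5.** *There is a constant $r_0$ with the following property. If $t$ is an integer, $\max(r_0,L(x_0))\le r=\sqrt t\le1/h$ and $w=\mathbf P^tv$, then*

$$\|w\|_{(\sqrt2r)}\le\tfrac14\|v\|_{(r)}+C[w]_r,\qquad [w]_r:=\sup\{\langle w,\varphi\rangle:|\varphi|\le1,\ \operatorname{Lip}\varphi\le1/r\}.$$

*Proof.* Normalize so that $\|\omega_rv\|=1$. Lemma 1 gives $\|\omega_rw\|\le C$. Outside $B(x_0,Ar)$ we have $\omega_{\sqrt2r}\le e^{-A/4}\omega_r$. Fix $A$ so that this region contributes at most $r^{d/2}/8$ to $\|w\|_{(\sqrt2r)}$. Constants may now depend on $A$.

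It suffices to show, for $0<\theta<1$, that

$$\|w\mathbf 1_{B(x_0,Ar)}\|\le C\sqrt\theta+C_\theta\eta_r+C_\theta r^{-d/2}[w]_r.\tag{13}$$

Indeed, we can then choose $\theta$ small, and afterwards $\eta$ small and $r_0$ large.

The spectral theorem gives $\|w\|\le1$ and $\mathcal E(w)\le r^{-2}$. Take $\lambda=r$ in $o_S$, and restrict all sums to cells meeting $B(x_0,(A+2)r)$. By (7) and (9),

$$\sum\kappa_S^{-1}o_S^2\le Cr^{-2},\qquad\sum\kappa_S^d\le Cr^d.$$

In particular $\kappa_S\le Cr$, so $\sum o_S^2\le C/r$. With $\beta=2d/(d+1)$, Hölder's inequality gives $(\sum o_S^\beta)^{1/\beta}\le Cr^{-1/2}$.

Interpolate the values $w_S$ by a uniformly Lipschitz partition of unity subordinate to the balls $B(x_S,2)$, and call the result $\tilde w$. Let $\chi$ be a $1/r$-Lipschitz cutoff equal to $1$ on $B(x_0,(A+1)r)$ and to $0$ outside $B(x_0,(A+2)r)$. Put $F=\chi\tilde w$. On $S$ we have $|\tilde w-w_S|+|\nabla F|\le Co_S$. Hence

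$$\|w\mathbf 1_{B(x_0,Ar)}\|\le C\|F\|_{L^2(\mathrm{vol})}+Cr^{-1/2},\qquad\|\nabla F\|_{L^\beta(\mathrm{vol})}\le Cr^{-1/2}.$$

Integration by parts, (2) and Young's inequality give $\|H_s\Delta F\|_{L^2}\le Cs^{-3/4}\|\nabla F\|_{L^\beta}$. Integrating up to $s=\theta^2r^2$ yields

$$\|F-H_sF\|_{L^2}\le C\sqrt\theta.$$

It remains to bound $H_sF$ for this $s$. If $\|\psi\|_{L^2}=1$, then (2) shows that $\chi H_s\psi=C_\theta r^{-d/2}\varphi$, where $|\varphi|\le1$ and $\operatorname{Lip}\varphi\le1/r$. By (6), Cauchy–Schwarz and (9),

$$\Big|\int\tilde w\varphi\,d\mathrm{vol}-\langle w,\varphi\rangle\Big|\le C\sum o_S(1+r\zeta_S)\le Cr^{d/2}\eta_r .$$

Taking the supremum over $\psi$ gives $\|H_sF\|_{L^2}\le C_\theta(\eta_r+r^{-d/2}[w]_r)$. This proves (13). ∎

**Lemma 6.** *Put $\tau(x)=L(x)^{d(d+1)}$. For $x,y\in V$ and $t\in\{1,2,4,\dots,2^K\}$,*

$$\sum_z\mathbf P^t_{xz}\,\mathsf d(x,z)\le C(\sqrt t+\tau(x)),\tag{14}$$

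$$\|(\delta_x-\delta_y)\mathbf P^t\|_1\le C\Big(\frac{\mathsf d(x,y)+\tau(x)+\tau(y)}{\sqrt t}\Big)^{1-C\eta}.\tag{15}$$

*Proof.* Take $x_0=x$ and $L=L(x)$. Put $p_t^x(z)=\mathbf P^t_{xz}/\pi(z)$ and $b_t=\|p_t^x\|_{(\sqrt t)}$. Reversibility gives $p^x_{t+t'}=\mathbf P^{t'}p_t^x$.

Since $p_1^x(z)=g(x,z)/(D(x)D(z))$, equation (4) gives $b_1\le C/D(x)$. For the cell $S$ containing $x$, we have $D(x)\ge c/\kappa_S$, and $\kappa_S\le CL$ by (8). Lemma 1 now gives the crude bound

$$b_t\le CLt^{d/4}.$$

Once $\sqrt t\ge\max(r_0,L)$, Lemma 5 gives $b_{2t}\le b_t/4+C$, because $p^x_{2t}$ is a probability density. Iterating from the first such time gives $b_t\le C+CL^{5+d/2}t^{-2}$. The crude bound covers $\sqrt t<r_0$, so

$$b_t\le C\qquad\text{whenever }\sqrt t\ge L^d.\tag{16}$$

By (5), the left side of (14) is at most $C\sqrt t\,b_t$. Use (16) when $\sqrt t\ge L^d$ and the crude bound otherwise. This proves (14).

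For (15), put $\delta=\mathsf d(x,y)+\tau(x)+\tau(y)$. Let $t_0$ be the first dyadic time with $\sqrt{t_0}\ge r_0+\delta$. The claim is trivial for $t<t_0$. For $t\ge t_0$, define

$$v_t=p_t^x-p_t^y,\qquad U_t=\sup_{\operatorname{Lip}f\le1}\langle v_t,f\rangle,\qquad a_t=\sqrt t\,\|v_t\|_{(\sqrt t)} .$$

At time $t_0$, the weights centered at $x$ and $y$ are comparable. Also $v_t$ has mean zero. Thus (16) and (5) give $U_{t_0}+a_{t_0}\le C\delta$.

Lemmas 4 and 5, with the Lipschitz bound in (2), give

$$U_{2t}\le(1+Ch^2t)U_t+C\eta_{\sqrt t}\,a_t,\qquad a_{2t}\le\tfrac12a_t+C_3U_{2t}.$$

Therefore $Y_t=\max\{U_t,a_t/(2C_3)\}$ satisfies

$$Y_{2t}\le(1+C\eta+Ct^{-1/4}+Ch^2t)\,Y_t .$$

The terms $t^{-1/4}$ and $h^2t$ have bounded sums over dyadic $t\le h^{-2}$. Hence $Y_t\le C\delta(\sqrt t/\delta)^{C\eta}$. By (5), the left side of (15) is at most $CY_t/\sqrt t$. ∎

### A.4 Proofs of Section 4.3

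**Proof of Theorem 1.** For $x\in S$, define

$$R(x)=\max_{S'}\big(\tau(x_{S'})^3-\mathsf d(S,S')\big).$$

For $T\ge C$, Lemma 3 gives

$$\mathbb P(R(x)>T)\le\sum_{S'}\exp\big(-cN\log^{d/2}(T+\mathsf d(S,S'))\big).$$

Balls contain polynomially many cells, $d\ge2$ and $N$ is large, so (b) follows. For a sample point, use the conditional form of Lemma 3. A union bound over the at most $Cn$ cells gives (c).

We prove (a) in the following form, valid for all signed measures $\xi$ on $V$:

$$c\|\xi\|_\alpha^*-\epsilon^\alpha\|R\xi\|_1\le\|\xi\|_{\alpha,K}\le C\Lambda\big(\|\xi\|^*_\alpha+\epsilon^\alpha\|R\xi\|_1\big).\tag{17}$$

Write $r_k=2^{k/2}$.

*Upper bound.* With $\delta=\mathsf d(x,y)+\tau(x)+\tau(y)$, equation (15) gives

$$\|\delta_x-\delta_y\|_{\alpha,K}\le C(h\delta)^{2\alpha}\sum_{k=0}^K\min\big\{(r_k/\delta)^{2\alpha},\ (\delta/r_k)^{1-2\alpha-C\eta}\big\}.$$

If $\Lambda=K$, each summand is at most $2^{CK\eta}\le C$. Otherwise $C\eta\le(1-2\alpha)/2$, and two geometric series bound the sum by $C/\alpha+C/(1-2\alpha)$. In both cases,

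$$\|\delta_x-\delta_y\|_{\alpha,K}\le C\Lambda\big(d_{\mathcal M}(x,y)^{2\alpha}+\epsilon^\alpha R(x)+\epsilon^\alpha R(y)\big).$$

If $\xi(V)=0$, integrate this against an optimal coupling of the positive and negative parts of $\xi$.

In general, let $\xi_1$ be the multiple of the larger of these two parts that has mass $\xi(V)$. Then $|\xi-\xi_1|\le|\xi|$ and $\|\xi_1\|_1\le\|\xi\|_\alpha^*$. Apply the mean-zero case to $\xi-\xi_1$, and use $\|\xi_1\|_{\alpha,K}\le C\Lambda\|\xi_1\|_1$.

*Lower bound.* Put $A_k=I-\mathbf P^{2^k}$. Telescoping $A_{k+1}^2-A_k^2$ gives

$$I=A_0^2+\sum_{k<K}\Psi_k(A_k+A_{k+1})+\Psi_K(I+A_K).\tag{18}$$

Let $f$ be admissible in the definition of $\|\cdot\|_\alpha^*$. Jensen's inequality and (14) give

$$|A_kf|\le C\epsilon^\alpha(r_k+\tau)^{2\alpha}\le C\epsilon^\alpha\big(r_k^{2\alpha}+\tau^3/r_k^2\big).$$

By the definition of $R$, we have $\tau(z)^3\le R(x)+\mathsf d(x,z)+2$. So (14) also gives $\mathbf P^{2^k}(\tau^3)\le Cr_kR$. Consequently, for $k<K$,

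$$|\xi\Psi_k(A_k+A_{k+1})f|\le C\gamma_k\|\xi\Psi_k\|_1+C\epsilon^\alpha r_k^{-1}\|R\xi\|_1 .$$

In the same way, $|\xi A_0^2f|\le C\epsilon^\alpha\|R\xi\|_1$. The last term of (18) contributes at most $3\|\xi\Psi_K\|_1$. Sum over $k$ and take the supremum over $f$. ∎

**Proof of Corollary 1.2.** Let $\xi=\hat\mu_i-\hat\mu_j$ be the difference of the empirical measures.

(a) Theorem 1(b) gives $\mathbb E\|R\xi\|_1\le C$. By Dudley (1969), if a bounded metric space has covering numbers $O(\delta^{-a})$ at radius $\delta$, with $a>2$, then the expected EMD between a law and its $n$-point empirical measure is $O(n^{-1/a})$. Taking $a=d/(2\alpha)$ gives

$$\mathbb EW_{d_{\mathcal M}^{2\alpha}}(\hat\mu_i,\mu_i)\le Cn_i^{-2\alpha/d}.$$

Apply Theorem 1(a) and the triangle inequality.

(b) Here $\epsilon^\alpha\simeq n^{-2\alpha/d}$. By (a) and (1), it suffices to prove $\mathbb E\|\xi\mathbf P\|_1\ge c$.

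Condition on a point $x\in X_i$ and on the absence of other points within ambient distance $\ell$ of it. For fixed $\ell$ and large $n$, this absence has probability bounded below. The other points remain independent, with densities at most $Ch^d$. Hence

$$Z=\sum_{y\ne x}\mathbf K_{xy}\mathbf Q_y$$

has conditional mean at most $Ce^{-\ell^2/2}$. Fix $\ell$ so that $Z\le1/(8B)$ with conditional probability at least $1/2$.

On this event $\mathbf Q_x\le2$. Since $\mathbf P_{xx}\ge\mathbf Q_x^{-2}$ and $\mathbf P_{yx}\le\mathbf K_{xy}\mathbf Q_y$,

$$(\xi\mathbf P)(x)\ge\frac1{4n_i}-\frac Z{n_j}\ge\frac1{8n}.$$

Sum the resulting bound on $\mathbb E|(\xi\mathbf P)(x)|$ over $x\in X_i$.

(c) Put $\vartheta(x)=N\rho(x)\pi(x)=\rho(x)D(x)/q(x)$ and $\Theta=n^{-1}\sum_{x\in V}|\vartheta(x)-1|$. We have

$$\int_S|\vartheta-1|\,d\hat\rho\le C(\zeta_S+z_S).$$

For $\zeta_S\le c$, this follows from the bounds on $q$ and $D$ in the proof of Lemma 2. Otherwise, bound the integral by $C\pi(S)+\hat\rho(S)\le C(1+z_S)$. Since $\mathbb Ez_S\le CN^{-1/2}$, we obtain $\mathbb E\Theta\le C(N^{-1/2}+h)$.

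As $|\Psi_k\xi|\le2B/n$, we have $\|\Psi_k\xi\|_1=\|\vartheta\,\Psi_k\xi\|_1+O(\Theta)$. By reversibility,

$$\|\vartheta\,\Psi_k\xi\|_1\simeq\|N\pi\,\Psi_k\xi\|_1=\|(\vartheta\xi/\rho)\Psi_k\|_1=\|(\xi/\rho)\Psi_k\|_1+O(\Theta).$$

Sum with weights $\gamma_k$ and apply (17) to $\xi/\rho$. Multiplication by $\rho^{\pm1}$ preserves Hölder norms up to constants, so $\|\xi/\rho\|_\alpha^*\simeq\|\xi\|_\alpha^*$. Conclude as in (a). ∎

### A.5 Proofs of Section 5

**Proof of Theorem 2(i).** We have $\mathbb E\sum_x(\mathbf Q_x-1)\le CnN$ and $\mathbf Q_x^{-2}\le\mathbf D_x\le1$. Thus $n^{-1}\sum_x(1-\mathbf D_x)\to0$ in probability.

Fix a Lipschitz function $f$ on the original manifold with $|f|\le1$, and let $t=2^K$. The spectral theorem and $\mathbf M_{xy}\le\mathbf K_{xy}$ give

$$\sum_x\mathbf D_x|f-\mathbf P^tf|^2(x)\le\frac t2\sum_{x,y}\mathbf K_{xy}(f(x)-f(y))^2 .$$

The right side has expectation at most $C_fnN$. Hence $n^{-1}\|f-\mathbf P^tf\|_1\to0$ in probability.

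For $\xi=\hat\mu_i-\hat\mu_j$, duality and reversibility give

$$\|\xi\mathbf P^t\|_1\ge\sum_x\xi(x)\mathbf P^tf(x),\qquad \|\mathbf P^t\xi\|_1\ge\sum_x\mathbf D_x\xi(x)\mathbf P^tf(x).$$

Since $|\xi|\le B/n$, both right sides converge in probability to $\int f\,d(\mu_i-\mu_j)$. The supremum of this integral over such $f$ is $\|\mu_i-\mu_j\|_1$. ∎

**Proof of Theorem 2(ii).** The upper bound follows from Theorem 1(a) and (c). For the lower bound, put $\ell=(c_4\log n/N)^{1/d}$ with $c_4$ small. The hypothesis on $N$ lets us assume that $\ell$ is large.

For large $n$, there are at least $\sqrt n$ cells $S$ whose balls $B(x_S,\log n)$ are disjoint. For each, choose $S'$ with $\ell\le\mathsf d(S,S')\le\ell+2$. Consider the event that:

- $B(x_S,3\ell)\setminus(S\cup S')$ contains no sample point;
- $c\le\hat\rho(S),\hat\rho(S')\le C$;
- the points in $B(x_S,\log n)\setminus B(x_S,3\ell)$ contribute at most $C$ to $\bar q_S+\bar q_{S'}$.

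First replace each $n_i$ by an independent Poisson variable of mean $n_i$. The three conditions are then independent, as are the events for different balls. Each event has probability at least $\frac14e^{-CN\ell^d}\ge\frac14n^{-1/4}$. So the probability that none occurs is at most $\exp(-n^{1/4}/4)$. Conditioning on the original sample sizes multiplies this by at most $(Cn)^{m/2}$. Hence some event occurs with probability tending to one.

On that event, points outside the large ball contribute at most $Cn\cdot e^{-c\log^2n}$ to $q$ on $S\cup S'$. Thus $q\le C$ there, so $\sigma(S),\sigma(S')\ge c$. By (4), the walk leaves either cell with probability at most $Ce^{-c\ell^2}$ per step.

Take sample points $x\in S$ and $y\in S'$. For a small constant $c'$, every $t\le e^{c'\ell^2}$ satisfies $t\le2^K$ and $\|(\delta_x-\delta_y)\mathbf P^t\|_1\ge1$. By (1),

$$W_{\alpha,K}(\delta_x,\delta_y)\ge c\,\epsilon^\alpha e^{c'\alpha\ell^2},\qquad\text{while}\qquad W_\alpha^\epsilon(\delta_x,\delta_y)\le C\epsilon^\alpha\ell .$$

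Therefore $\log\Gamma\ge c\ell^2$. ∎

**Proof of Theorem 2(iii).** Gartland and Ostrovskii (2026, Theorem 1.1 and equation (1.3)) prove that every embedding of the EMD over the grid $\{0,\dots,L\}^2$ into $L^1$ has distortion at least $c\log L$.

With probability at least $1-Cne^{-cN}$, every cell contains a sample point. We may assume that $\Lambda$ is large, since distortion is always at least $1$. Put $L=\lfloor2^{\Lambda/4}\rfloor\le h^{-1/2}$.

On the original manifold, place a grid of mesh $\simeq1/L$ in a fixed two-dimensional coordinate square. Move each node to a sample point within distance $2h$. Distances between distinct nodes change by constant factors and lie in $[c/L,C]$.

Since $\alpha\ge1/4$, we have $\Lambda(1-2\alpha)\le4$, so $L^{1-2\alpha}\le2$. Hence $d_{\mathcal M}^{2\alpha}+2\epsilon^\alpha\simeq d_{\mathcal M}$ between distinct nodes. On distributions supported by these nodes, $W^\epsilon_\alpha$ is therefore equivalent to $1/L$ times the grid EMD. The distortion is at least $c\log L\ge c\Lambda$. ∎

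## B Related Work

**Multiscale methods for EMD.** The closest results are the continuum equivalence of Leeb and Coifman (2016) and its asymptotic use by Tong et al. (2021). Our passage from kernel regularity to a norm equivalence follows the Littlewood–Paley approach of the former. Shirdhonkar and Jacobs (2008) and Craig and Yu (2024) use Euclidean wavelets. Logarithmic distortion by trees and grids goes back to Charikar (2002) and Indyk and Thaper (2003). These constructions start from a known ground geometry, whereas Theorem 1 concerns the operator learned from ambient affinities. The grid obstruction used in Theorem 2(iii) is due to Gartland and Ostrovskii (2026).

**Diffusion on sparse random graphs.** Armstrong and Venkatraman (2023) prove large-scale regularity of harmonic functions on supercritical Poisson clouds in $\mathbb R^d$. Caputo, Faggionato and Prescott (2013) prove invariance principles for long-range walks on stationary point processes. Andres and Slowik (2023) obtain Hölder estimates and local limit theorems for long-range conductance models. These works treat stationary Euclidean environments and do not address transport norms.

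**Techniques.** Several ideas in the proofs come from earlier work:

- Transferring regularity from a limiting equation one scale at a time is due to Avellaneda and Lin (1987). The random minimal scale follows Armstrong and Smart (2016).
- Averaging over good cells is modeled on Armstrong and Dario (2018).
- The use of Hölder's inequality against degenerate conductances follows Andres, Deuschel and Slowik (2015).
- Lemma 1 uses the exponential weights of Davies (1987).
- Telescoping against heat-smoothed test functions, as in Lemma 4, is classical and is used for graph semigroups by Cheng and Wu (2026). Here the one-step error is measured against the graph energy through (12), which is what permits bounded degree.
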